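\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\Dist}{\mathsf{D}}
\newcommand{\Eff}{\mathsf{E}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\hearts}{\heartsuit}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\Adm}{\mathsf{Adm}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\Ltr}{L_{\mathrm{tr}}}
\newcommand{\Las}{L_{\mathrm{as}}}
\newcommand{\nxt}{\mathsf{X}}
\newcommand{\alw}{\mathsf{G}}
\newcommand{\evt}{\mathsf{F}}
\newcommand{\AG}{\mathsf{AG}}
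\newcommand{\Exp}{\textsc{Exptime}}

\title{Almost-Sure and Positive Winning\\ in the Coalgebraic $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coalgebraic $\mu$-calculus describes strategic and probabilistic systems
one transition at a time. For systems in which coalgebraic and random steps
alternate, we add quantifiers stating that a player can force an
$\omega$-regular property almost surely, or with positive probability. They
can be nested freely with fixpoints and with monotone polynomial constraints on
one-step probabilities, and the resulting logic lacks the finite model
property. We show that satisfiability of formulas in negation normal form is in
\Exp, provided that the modal operators are monotone, their one-step
satisfiability problem is solvable in exponential time, and path properties are
given by deterministic parity automata. The main application concerns the
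fragments of PATL and PATL$^*$ in which next-step formulas carry arbitrary
rational thresholds and all other path formulas carry the thresholds ${=}1$ or
${>}0$. Over countable concurrent stochastic games with finite action sets and
jointly randomising coalitions, and in particular over Markov decision
processes, satisfiability for these fragments is \Exp-complete and
2\Exp-complete, respectively.
\end{abstract}

\section{Introduction}

The coalgebraic $\mu$-calculus of C\^irstea, Kupke and Pattinson \cite{CKP}
turns the satisfiability problem of a modal fixpoint logic into a question
about single transitions. Its instances include a probabilistic $\mu$-calculus
and coalition logic with fixpoints, and its authors point out that strategic
and probabilistic features can be combined. Such combinations have the finite
model property. They therefore cannot capture, over arbitrary models, the two
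basic qualitative assertions about a stochastic game: that a player can achieve
a long-run goal \emph{almost surely}, and that she can achieve it \emph{with
positive probability}. These assertions can force a model to be infinite, with
transition probabilities that tend to zero at carefully matched rates.

Logics that make such assertions are well established in verification. Examples
are the probabilistic alternating-time logics PATL and PATL$^*$
\cite{ChenLu,KNPS} and the qualitative logics of Markov decision processes
\cite{CAFL}. With unrestricted thresholds, satisfiability is undecidable
already over Markov chains \cite{CK}. With qualitative thresholds it is
decidable over Markov chains \cite{LS,BFKK}. We are not aware of a
corresponding result for infinite models with players, not even for Markov
decision processes without thresholds or fixpoints. The new difficulty is that
a model has to meet infinitely many positive-probability requirements, each of
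them against every behaviour of an opponent.

We solve this problem in coalgebraic generality. Our main result
(Theorem~\ref{thm:main}) is that almost-sure and positive winning quantifiers,
with objectives given by deterministic parity automata, can be added to the
coalgebraic $\mu$-calculus without leaving \Exp. Fixpoint variables may occur
under the new quantifiers, formulas need not be guarded, and one-step
probabilities may be constrained by monotone polynomial inequalities. The
assumptions on the modal operators are those already used without the new
quantifiers: monotonicity, and one-step satisfiability in exponential time.

From this we derive exact bounds for PATL and PATL$^*$ with arbitrary
thresholds on next-step formulas and qualitative thresholds elsewhere
(Theorem~\ref{thm:patl}). The models are countable concurrent stochastic games
with finite action sets in which coalitions randomise jointly. Satisfiability
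is \Exp-complete for PATL, even with fixpoints, and 2\Exp-complete for
PATL$^*$. The restriction on thresholds cannot be relaxed to two steps, since
thresholds on ``within two steps'' already cause undecidability \cite{CK}.

We first recall the model-checking game and use it to replace models by
\emph{pre-models}. These are trees over a finite set of labels, in which the
infinitely many strategies that witness a formula have been merged into
boundedly many threads per node. We then show that a single
positive-probability objective can be met against all opponents if and only if
a finite parity game, the \emph{limit game}, is won. This game retains one piece
of numerical information, namely which probabilities can be made negligible in
comparison with which others. A winning strategy yields a \emph{block}, a
partial model in which the objective is met on every infinite branch. A second
parity game decides whether blocks can be glued together without violating a
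least fixpoint. Both games have exponentially many main positions, and their
moves can be analysed by one-step reasoning.

\textbf{Related Work.}
The use of traces and parity automata follows \cite{CKP}. The replacement of
tableau rules by one-step satisfiability, and the treatment of polynomial
inequalities, are due to Hausmann and Schr\"oder \cite{HS}; see also
\cite{FLV}. The probabilistic alternating-time $\mu$-calculus of \cite{Song}
has next-step thresholds and fixpoints, but no probabilities of infinite paths.

The closest work on such probabilities is that of Boja\'nczyk, Gimbert and
Kelmendi \cite{BGK} on nonzero automata, and our second game adapts their
\emph{jumping game}. They work with one fixed measure on the binary tree. Here
an opponent selects the measure, and the transition probabilities have to be
found within sets that need be neither closed nor convex. Fournier and Gimbert
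\cite{FG} treat alternating nonzero automata in which the opponent makes
boundedly many real choices, and apply them to Markov chains. With unrestricted
alternation, emptiness of qualitative tree automata is undecidable
\cite{Berthon}. Our opponent chooses infinitely often, but his choices are
visible in the tree.

The limit game combines the limit predecessors of de Alfaro and Henzinger
\cite{AH} with a gadget of Chatterjee, Jurdzi\'nski and Henzinger \cite{CJH}.
In the application we adapt a determinacy argument for turn-based games from
\cite{KMSW}, and Schewe's explicit models for ATL$^*$ \cite{Schewe}.

\section{The Stochastic Coalgebraic $\mu$-Calculus}

As in \cite{CKP}, a \emph{monotone $\Lambda$-structure} consists of a set
$\Lambda$ of modal operators, a functor $T$ on sets and, for each $k$-ary
$\hearts\in\Lambda$, maps $\sem{\hearts}_Y:\Pow(Y)^k\to\Pow(TY)$. These maps are
monotone in each argument and natural: for $f:Y\to Y'$ and $t\in TY$,
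\[ Tf(t)\in\sem{\hearts}_{Y'}(U_1,\dots,U_k)\iff
   t\in\sem{\hearts}_Y(f^{-1}U_1,\dots,f^{-1}U_k). \]
We fix such a structure. Formulas will be in negation normal form, and
$\Lambda$ may, but need not, be closed under duals.

\begin{defi}
An instance of the \emph{one-step satisfiability problem} consists of a finite
set $\Phi$ of expressions $\hearts(v_1,\dots,v_k)$, in which no variable occurs
twice, and a set $\Theta$ of sets of variables of $\Phi$. Put
$\hat v=\{\Delta\in\Theta\mid v\in\Delta\}$. A \emph{witness} is an element of
$T\Theta$ that lies in $\sem{\hearts}_\Theta(\hat v_1,\dots,\hat v_k)$ for all
expressions in $\Phi$. The structure is \emph{one-step exponential} if the
existence of a witness is decidable in time $2^{p(\mathrm{size}(\Phi))}$ for a
polynomial $p$.
\end{defi}

\noindent
This is the hypothesis of \cite{HS}. It holds whenever there is a rule set with
the properties required in \cite{CKP}, see \cite{KPS}. By naturality, an
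instance that has a witness still has one when $\Theta$ is enlarged.

We write $\Dist X$ for the set of countably supported probability distributions
on $X$. A $k$-ary \emph{threshold} is a quantifier-free formula
$\theta(z_1,\dots,z_k)$ over $+,\cdot,<,\le$ and rational constants that defines
an upward closed subset of $[0,1]^k$. The thresholds $z\ge 1$ and $z>0$ are
called $\theta_{=1}$ and $\theta_{>0}$. An infinite sequence of priorities is
\emph{even} if the largest priority that occurs infinitely often is even. A
$k$-ary \emph{path automaton} is a complete deterministic parity automaton
$\bbA=(Q,q_I,\delta,\Omega)$ over the alphabet $\Pow(\{1,\dots,k\})$ whose
language is closed under enlarging letters. \emph{State formulas} $A$ and
\emph{chance formulas} $B$ are given by
\begin{align*}
 A ::={}& \top\mid\bot\mid p\mid\bar p\mid Z\mid A\land A\mid A\lor A\mid
          \mu Z.A\mid\nu Z.A\mid\hearts(B_1,\dots,B_k)\mid
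          \Win^{\bowtie}_{\hearts}\bbA(A_1,\dots,A_k),\\
 B ::={}& \theta(A_1,\dots,A_k).
\end{align*}
Here $p$ is a proposition, $Z$ is a fixpoint variable, $\bowtie$ is ${=}1$ or
${>}0$, and the subscript of $\Win$ is a unary operator. The size of a formula
is its length, with numbers written in binary and automata given by their full
transition tables.

A \emph{stochastic $T$-model} $M=(X,\gamma,h)$ consists of a set $X$ of states,
a map $\gamma:X\to T\Dist X$ and a valuation $h$ of the propositions. State
formulas denote subsets of $X$ and chance formulas denote subsets of $\Dist X$.
Boolean connectives and fixpoints have their usual meaning, and
\begin{align*}
 \sem{\hearts(B_1,\dots,B_k)}&=
   \gamma^{-1}\big(\sem{\hearts}_{\Dist X}(\sem{B_1},\dots,\sem{B_k})\big),\\
 \sem{\theta(A_1,\dots,A_k)}&=
   \{d\in\Dist X\mid\theta(d(\sem{A_1}),\dots,d(\sem{A_k}))\}.
\end{align*}
The quantifier $\Win$ refers to the game obtained by iterating $\hearts$. At a
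state $x$, a protagonist offers a set of distributions that satisfies $\hearts$,
her opponent picks one of them, and the next state is drawn from it.

\begin{defi}
A \emph{history} is a sequence $w=x_0d_0x_1\dots x_l$ with $d_i\in\Dist X$ and
$x_{i+1}\in\supp(d_i)$. A \emph{$\hearts$-strategy} is a partial map $\sigma$
from histories to subsets of $\Dist X$ with
$\gamma(x_l)\in\sem{\hearts}(\sigma(w))$ whenever $\sigma(w)$ is defined. A
\emph{counter-strategy} selects an element of each nonempty set $\sigma(w)$.
Together with an initial state, the two induce a countable Markov chain of
histories, which stops where $\sigma$ is undefined or empty.

Given $U_1,\dots,U_k\subseteq X$, a play is \emph{won} if it stops with
$\sigma(w)=\emptyset$, or if it is infinite and $\bbA$ accepts the word with
letters $\{i\mid x_l\in U_i\}$, $l\ge0$. The formula
$\Win^{\bowtie}_{\hearts}\bbA(A_1,\dots,A_k)$ holds at $x$ if, for
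$U_i=\sem{A_i}$, some $\hearts$-strategy wins from $x$ with probability
$\bowtie$ against every counter-strategy.
\end{defi}

\noindent
All operators are monotone, so the fixpoints exist. A closed state formula is
\emph{satisfiable} if it holds at some state of some model, of any cardinality.
The logic of \cite{CKP} embeds by applying $\theta_{=1}$ to every argument of a
modal operator. This preserves satisfiability: use Dirac distributions in one
direction, and select a point from each support in the other.

\begin{exa}\label{exa:logics}
The following structures are monotone and one-step exponential.
\begin{enumerate}
\item For the identity functor with the identity lifting, models are Markov
chains. A witness is an element of $\Theta$ that contains all variables.
\item For the nonempty powerset functor with $\Diamond$ and $\Box$, models are
Markov decision processes. The quantifiers $\Win_\Diamond$ and $\Win_\Box$ speak
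about some and about all deterministic schedulers. It suffices to test the
candidate witness consisting of all $\Delta\in\Theta$ that contain every
variable under a $\Box$.
\item Let $N$ be a finite set of agents. Let $\Eff Y$ consist of the
\emph{superadditive effectivity functions} on $Y$ (cf.\ \cite{Pauly}). Such a
function $e$ assigns to each $C\subseteq N$ an upward closed family
$e(C)\subseteq\Pow(Y)$ that contains $Y$ but not $\emptyset$, so that
$U\cap U'\in e(C\cup C')$ whenever $U\in e(C)$, $U'\in e(C')$ and
$C\cap C'=\emptyset$. We put $\Eff f(e)(C)=\{U\mid f^{-1}U\in e(C)\}$ and
$\sem{[C]}(U)=\{e\mid U\in e(C)\}$.

An instance with $\Phi=\{[C_1]v_1,\dots,[C_k]v_k\}$ has a witness iff, for each
set $I$ of indices of pairwise disjoint coalitions, some $\Delta\in\Theta$
contains $\{v_i\mid i\in I\}$. Necessity follows from superadditivity. For
sufficiency, take the effectivity function of the \emph{voting game}: each agent
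names a number in $\{0,\dots,k\}$, and the outcome is a set $\Delta$ that
contains every $v_i$ for which all members of $C_i$ have named $i$.
\item Graded modalities and monotone neighbourhood modalities are covered by
\cite{HS}.
\end{enumerate}
\end{exa}

\noindent
The next example shows that the qualitative quantifiers interact with the
numerical content of thresholds.

\begin{exa}\label{exa:rates}
Over Markov decision processes, write $\AG\,A$ for
$\nu Z.\,A\land\Box\theta_{=1}(Z)$, let $\theta_k$ be $z_1\ge(1-z_2)^k$, and
consider
\[ \Win^{>0}_{\Box}(\alw a\land\alw\evt b)\ \land\
   \AG\big(\bar a\lor\Box\theta_k(\bar a,\bar a\lor\bar b)\big), \]
where the path automaton is written as an LTL formula. The second conjunct says
that an action at an $a$-state which reaches $a\land b$ with probability $z$
leaves $a$ with probability at least $z^k$. For $k=2$ the formula is
satisfiable: use $z=1/i$ and leave with probability $1/i^2$ at time
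$i=2,3,\dots$. It has no finite model, as one sees from the bottom components of
the Markov chain of a memoryless scheduler. For $k=1$ it is unsatisfiable by the
conditional Borel--Cantelli lemma. Yet both constraints admit exactly the same
supports.
\end{exa}

\section{The Model-Checking Game}

From now on we fix a closed state formula $A_0$ of size $n$ in which no variable
is bound twice. By a subformula we always mean an occurrence. We give the
variables distinct positive priorities $\Omega(Z)\le 2n$, odd for $\mu$ and even
for $\nu$, with outer variables receiving larger priorities than inner ones. All
other subformulas have priority $0$.

It is convenient to regard $\land$, $\lor$, the modal operators, the thresholds
and the quantifiers $\Win$ uniformly as monotone operators $O$ on sets of
\emph{points}, a point being a state or a distribution. The binders $\mu Z$ and
$\nu Z$ count as identity operators.

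\begin{defi}
The positions of the \emph{model-checking game} on $M$ are pairs $(A,z)$ of a
subformula and a point of the matching sort. At $(O(A_1,\dots,A_k),z)$, player
$\exists$ chooses sets with $z\in O(U_1,\dots,U_k)$, and $\forall$ moves to some
$(A_i,z')$ with $z'\in U_i$. From $(Z,x)$ the game proceeds to $(A,x)$, where $A$
is the body of the binder of $Z$. At a literal or constant, $\exists$ wins iff it
is true. A player who cannot move loses, and $\exists$ wins the infinite plays
whose priorities form an even sequence.
\end{defi}

\noindent
A \emph{signature} is a tuple of ordinals indexed by the priorities of the
$\mu$-variables. Signatures are well-ordered lexicographically, with larger
priorities being more significant. We write $\alpha\unrhd_m\beta$ if the
restriction of $\alpha$ to the indices $\ge m$ is at least that of $\beta$, and
strictly greater in case $m$ is odd. If
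$\alpha_0\unrhd_{m_0}\alpha_1\unrhd_{m_1}\cdots$, then $m_0m_1\dots$ is even, by
well-foundedness. The following facts are standard and depend only on
monotonicity \cite{SE,EJ,BKMP}.

\begin{thm}\label{thm:mc}
Let $M$ be a stochastic $T$-model.
\begin{enumerate}
\item If $\exists$ wins the model-checking game from $(A_0,x)$, then $A_0$ holds
at $x$.
\item There is a partial map $\sig$ from positions to signatures, defined at
$(A_0,x)$ whenever $A_0$ holds at $x$, with the following properties. Write
$\sem{A}^\alpha=\{z\mid\sig(A,z)\text{ is defined and at most }\alpha\}$, and
suppose that $\sig(A,z)=\alpha$.
\begin{itemize}
\item If $A$ is a literal or a constant, then it is true at $z$.
\item If $A=O(A_1,\dots,A_k)$, then
$z\in O(\sem{A_1}^\alpha,\dots,\sem{A_k}^\alpha)$.
\item If $A$ is a variable $Z$ whose binder has body $A'$, then $\sig(A',z)$ is
defined and $\alpha\unrhd_{\Omega(Z)}\sig(A',z)$.
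\end{itemize}
\end{enumerate}
\end{thm}

\noindent
For (2), one interprets the variables from the outside inwards, each
$\mu$-variable by the approximant that $\alpha$ specifies and each
$\nu$-variable by its greatest fixpoint. Then $\sig(A,z)$ is the least $\alpha$
that makes $A$ true at $z$.

\section{Pre-Models}

A move at a $\Win$-formula chooses arbitrary sets of states, and its legality
depends on a strategy that may need infinite memory. In this section we replace
these choices by local ones. We begin with the kind of tree that will carry
them.

\begin{defi}
An \emph{arena} is a finite set $V=V_s\uplus V_c$ of \emph{state} and
\emph{chance vertices}, together with sets $\Adm(v)$ of \emph{admissible}
objects. For $v\in V_s$ these are nonempty subsets of $V_c$, and for $v\in V_c$
they are distributions on $V_s$.

A \emph{realisation} is a $V$-labelled tree whose root has a label in $V_s$,
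subject to two conditions. At a \emph{state node}, labelled $v\in V_s$, the set
of labels of the children lies in $\Adm(v)$. A \emph{chance node}, labelled
$v\in V_c$, carries a distribution whose support is the set of its children and
whose image under the labelling lies in $\Adm(v)$. In a \emph{partial
realisation}, state nodes may also be leaves. A \emph{scheduler} $\pi$ selects a
child of every state node that is not a leaf. It induces a probability measure
$\Pr^\pi_x$ on the maximal paths from a node $x$.
\end{defi}

\noindent
The arena that we need is built from the subformulas of $A_0$ and the one-step
unfoldings of its quantifiers.

\begin{defi}
The \emph{formula graph}, whose vertices are called \emph{items}, arises from
the syntax tree of $A_0$ in three steps.
\begin{enumerate}
\item Every variable occurrence gets an edge to the body of its binder.
\item For each subformula $P=\Win^{\bowtie}_{\hearts}\bbA(A_1,\dots,A_k)$ and
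each state $q$ of $\bbA$ we add an item $P_q$, called a \emph{head}, which is the
disjunction
\[ P_q=\bigvee_{a\subseteq\{1,\dots,k\}}
   \Big(\bigwedge_{i\in a}A_i\ \land\
        \hearts\big(\theta_{\bowtie}(P_{\delta(q,a)})\big)\Big). \]
Each disjunct contributes three new items: a conjunction, a modal operator and a
threshold. The edges leaving $P$ are replaced by one edge to $P_{q_I}$.
\item Every edge leaving a threshold is subdivided by a new \emph{entry item}.
One more entry item is placed in front of $A_0$.
\end{enumerate}
New items have priority $0$. The \emph{$P$-items} are the items added for $P$ in
step 2 and the entry items that follow their thresholds. Edges that leave a
modal operator or a threshold are \emph{step edges}, and all others are
\emph{local}.
\end{defi}

\begin{defi}
Let $\Gamma$ be a set of entry items and let $c$ select a successor of every
disjunction, heads included. An item is \emph{active} in $(\Gamma,c)$ if it is
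reachable from $\Gamma$ along local edges that respect $c$. We call $(\Gamma,c)$
a \emph{state type} if $\bot$ is not active, no two complementary literals are
active, and the largest priority on every cycle of active items along such edges
is even. A \emph{chance type} is a set $\Delta$ of threshold items, all of which
count as active.

The \emph{type arena} has these types as vertices. A nonempty set $\Theta$ of
chance types is admissible for a state type if its members consist of arguments
of active modal items, and the one-step instance formed by these modal items and
$\Theta$ has a witness. A distribution $d$ on state types is admissible for
$\Delta$ if $\theta(d(\hat e_1),\dots,d(\hat e_k))$ holds for each threshold
$\theta\in\Delta$ with entry items $e_1,\dots,e_k$, where
$\hat e=\{(\Gamma,c)\mid e\in\Gamma\}$.
\end{defi}

Consider an infinite sequence of alternating state and chance types. A
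\emph{trace} is a path through the formula graph in which each item is placed at
a position of the sequence where it is active. Local edges keep the position and
respect its function $c$, and step edges advance the position by one. A trace may
start anywhere. It is \emph{bad} if it advances infinitely often and its
sequence of priorities is not even.

A \emph{thread} is a maximal trace of $P$-items that starts at a head of $P$. It
is determined by its starting point. An infinite thread spells out a run of
$\bbA$ and is \emph{accepting} or \emph{rejecting} accordingly. A finite thread
is \emph{released} if it ends in a modal item and \emph{dropped} if it ends in a
threshold. A thread is \emph{successful} if it is accepting or released. We call
$P$, its heads and its threads \emph{almost-sure} or \emph{positive} according
to $\bowtie$. On a branch of a realisation, an almost-sure thread is never
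dropped.

\begin{defi}
Let $\Ltr$ be the set of sequences without a bad trace, and $\Las$ the set of
sequences without a rejecting almost-sure thread. For a positive head $j$, let
$L_j$ be the set of sequences in which $j$ is active at the first position and
starts a successful thread there. A \emph{pre-model} is a realisation of the type
arena that has the entry item of $A_0$ at its root and satisfies:
\begin{enumerate}
\item[(P1)] every branch lies in $\Ltr$;
\item[(P2)] $\Pr^\pi_x(\Las)=1$ for all state nodes $x$ and schedulers $\pi$;
\item[(P3)] $\Pr^\pi_x(L_j)>0$ for all state nodes $x$, schedulers $\pi$ and
positive heads $j$ active at $x$.
\end{enumerate}
\end{defi}

\noindent
Informally, a thread is released when the scheduler makes a move that the
protagonist has not offered, and dropped when she abandons the play after an
unlucky draw. Note that membership in $\Ltr$ and in $\Las$ does not depend on
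finite prefixes.

\begin{prop}\label{prop:sound}
If there is a pre-model, then $A_0$ is satisfiable.
\end{prop}

\begin{proof}
Let $X$ be the set of state nodes, and let $p$ hold where it is active. For
$x\in X$, let $\Theta$ be the set of types of its children, and take \emph{any}
witness $t\in T\Theta$. For each $\Delta\in\Theta$ choose a child of that type,
and let $g_x(\Delta)\in\Dist X$ be its distribution. Put $\gamma(x)=Tg_x(t)$ and
$U(x,B)=\{g_x(\Delta)\mid B\in\Delta\in\Theta\}$. By naturality and
monotonicity,
\begin{equation}\label{eq:legal}
 \gamma(x)\in\sem{\hearts}(U(x,B_1),\dots,U(x,B_k))
 \quad\text{for every item $\hearts(B_1,\dots,B_k)$ active at $x$.}
\end{equation}
We identify a chance node with its distribution. We describe a strategy for
$\exists$ in the model-checking game that only visits positions $(A,z)$ with $A$
active at $z$. At disjunctions she follows $c$, and at conjunctions and binders
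she offers only the current state. At modal operators she uses
\eqref{eq:legal}. At a threshold she offers, for each argument, the children that
contain the corresponding entry item.

Now consider $(P,x)$ with $P=\Win^{\bowtie}_{\hearts}\bbA(A_1,\dots,A_k)$. Call a
state node $y$ at or below $x$ \emph{alive} if the thread from $P_{q_I}$ at $x$
reaches $y$. At such a node the thread selects a letter $a(y)$ and is followed by
a threshold item $B(y)$. Player $\exists$ offers
$U_i=\{y\text{ alive}\mid i\in a(y)\}$.

To see that this is legal, let $\sigma$ offer $U(y,B(y))$ at alive nodes $y$ and
be undefined elsewhere. It is a $\hearts$-strategy by \eqref{eq:legal}. A
counter-strategy selects a child at each alive node with a nonempty offer, and we
extend these choices to a scheduler $\pi$. Under $\pi$, the thread is released
exactly when the offer is empty, and dropped exactly when $\sigma$ becomes
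undefined. If it is infinite, it spells out the run of $\bbA$ on the word defined
by the $U_i$. So the winning probability equals the probability that the thread
is successful. This probability is $\bowtie$ by (P2) or (P3).

Finite plays under this strategy are won by $\exists$. An infinite play becomes a
trace when we insert entry items and finite pieces of threads, all of priority
$0$. If this trace advances infinitely often, it is even by (P1). Otherwise it is
even by the condition on cycles in a state type. Theorem~\ref{thm:mc}(1) now
shows that $A_0$ holds at the root.
\end{proof}

\noindent
For the converse, many strategies, started at different times, may compete for
the same head. We give precedence to the least signature and then to the oldest
strategy.

\begin{prop}\label{prop:complete}
If $A_0$ is satisfiable, then there is a pre-model.
\end{prop}

\begin{proof}
Let $A_0$ hold at $x_0$ in $M$, and take $\sig$ from Theorem~\ref{thm:mc}. The
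state nodes of our tree are the histories $w$ that start in $x_0$. The children
of $w$ are the sequences $wd$ for all $d\in\Dist X$. The children of $wd$ are the
histories $wdy$, with probabilities $d(y)$.

\emph{Certificates.} Let $P=\Win^{\bowtie}_{\hearts}\bbA(A_1,\dots,A_k)$. A
\emph{certificate} for $P$ is a triple $(\alpha,l,\sigma)$ of a signature, a
natural number and a $\hearts$-strategy. It is \emph{valid at $(w,q)$} if
$\sigma$, used from $w$ onwards, wins with probability $\bowtie$ against every
counter-strategy. Here winning refers to the sets $\sem{A_i}^\alpha$ and to
$\bbA$ started in $q$ at the last state of $w$.

Whenever $w=x_0d_0\dots x_l$ and $\alpha=\sig(P,x_l)$ is defined, we fix a
certificate $(\alpha,l,\sigma)$ valid at $(w,q_I)$ and call it \emph{fresh} at
$w$. We compare certificates lexicographically by $(\alpha,l)$. Every certificate
used on a branch will be fresh at some node of that branch, so that $l$
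determines it.

Suppose that $(\alpha,l,\sigma)$ is valid at $(w,q)$, that $w$ ends in $x$, and
that $q'=\delta(q,\{i\mid x\in\sem{A_i}^\alpha\})$. Then $\sigma(w)$ is defined,
and the following holds for each $d\in\sigma(w)$.
\begin{itemize}
\item[$(*)$] The certificate is valid at $(wdy,q')$ for all $y\in\supp(d)$ if $P$
is almost-sure, and for some $y\in\supp(d)$ if $P$ is positive.
\end{itemize}
Otherwise the opponent would refute validity at $(w,q)$ by choosing $d$ and
continuing with a refuting counter-strategy after each $y$ that has one.

\emph{The labelling.} We assign types from the root downwards, starting with the
entry item of $A_0$. We maintain that $\sig(A,z)$ is defined for every subformula
$A$ active at a node ending in $z$, and that every active $P$-item carries a
certificate. The certificate of a head $P_q$ at $w$, or of an entry item in front
of it, is valid at $(w,q)$.

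Suppose that $\Gamma$ is given at a node $w$ ending in $x$. At each subformula
$A\lor A'$ with a signature $\alpha$ at $x$, let $c$ select a disjunct with
signature at most $\alpha$. The \emph{candidates} for a head $P_q$ are the
certificates of the entry items in $\Gamma$ that point to it and, if $q=q_I$, the
fresh certificate at $w$ if there is one. A head with candidates receives the
least of them, say $(\alpha,l,\sigma)$. Then $c$ selects the disjunct for
$a=\{i\mid x\in\sem{A_i}^\alpha\}$, whose $P$-items inherit the certificate.
Elsewhere $c$ is arbitrary. Active items are passed on as follows.
\begin{itemize}
\item For a subformula $\hearts(B_1,\dots,B_k)$ active at $w$ with signature
$\alpha$, we put $B_i$ at $wd$ iff $d\in\sem{B_i}^\alpha$.
\item For a subformula $\theta(A_1,\dots,A_k)$ active at $wd$ with signature
$\alpha$, we put the entry item of $A_i$ at $wdy$ iff $y\in\sem{A_i}^\alpha$.
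\item For a modal $P$-item active at $w$ with certificate $(\alpha,l,\sigma)$, we
put its threshold at $wd$ iff $d\in\sigma(w)$. In that case we put the next entry
item, which points to some $P_{q'}$, at $wdy$ iff the certificate is valid at
$(wdy,q')$.
\end{itemize}
This preserves the invariants. Let the \emph{rank} of an active subformula, and of
an entry item in front of it, be its signature. Let the rank of a $P$-item be the
signature in its certificate. Along any edge of a trace that leaves an item of
priority $m$, the ranks are related by $\unrhd_m$. This gives (P1) and the
condition on cycles. Active literals and constants are true, so all labels are
types.

The distributions are admissible by Theorem~\ref{thm:mc}(2) and $(*)$. At a node
$w$ ending in $x$, let $f$ map $d$ to the type of $wd$, and let $\Theta$ be its
image. Then $Tf(\gamma(x))\in T\Theta$ is a witness by naturality. So we have a
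realisation.

\emph{Condition} (P2). Certificates do not increase along a thread, so an
infinite thread eventually keeps one certificate. Only countably many nodes are
reachable from a given node under a scheduler $\pi$. It therefore suffices to
consider an almost-sure head $P_q$ at a node $w$, with certificate
$(\alpha,l,\sigma)$, and to show that the following event has
$\Pr^\pi_w$-measure zero: the thread from this head keeps the certificate forever
and is rejecting.

Let $\tau$ be a counter-strategy that agrees with $\pi$ wherever the choice of
$\pi$ is offered by $\sigma$. Along the paths of the event, $\pi$ and $\tau$
agree, and these paths are lost plays. By validity they have measure zero.

\emph{Condition} (P3). Fix a positive head at some node and a scheduler $\pi$. If
its thread is released after some finite path compatible with $\pi$, we are done.
Otherwise, among the state nodes that the thread reaches under $\pi$, choose a
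node $w$ at which its head $P_q$ has the least pair $(\alpha,l)$, and let
$(\alpha,l,\sigma)$ be the certificate there. Below $w$, and under $\pi$, the
thread keeps this certificate until it is dropped. Until then $\pi$ chooses among
the offers of $\sigma$.

Let $\tau$ follow $\pi$ until the thread is dropped. At that point the
certificate is not valid, so $\tau$ can continue in such a way that $\sigma$ wins
with probability zero. By validity at $(w,q)$, the strategy $\sigma$ still wins
against $\tau$ with positive probability. Hence, with positive probability from
$w$, the thread is never dropped and is accepting. Since $w$ is reached with
positive probability, (P3) follows.
\end{proof}

\section{The Limit Game}

In this section $V$ is an arbitrary arena with priorities
$\Omega:V\to\{0,\dots,r\}$, where $r$ is even. We ask whether there is a partial
realisation in which every scheduler produces an even branch with positive
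probability. Nothing is assumed about the sets of admissible distributions.
Example~\ref{exa:rates} shows that their supports do not determine the answer,
but the following refinement does.

\begin{defi}
A nonempty set $Y\subseteq V_s$ is a \emph{limit support} of $v\in V_c$ if, for
every $\varepsilon>0$, some $d\in\Adm(v)$ satisfies
$d(V_s\setminus Y)<\varepsilon\, d(y)$ for all $y\in Y$.
\end{defi}

\noindent
In particular, the support of an admissible distribution is a limit support.

\begin{lem}\label{lem:extract}
Let $v\in V_c$ and $I,R\subseteq V_s$ with $I\neq\emptyset$. Then $v$ has a limit
support $Y$ with $I\subseteq Y\subseteq R$ iff, for every $\varepsilon>0$, some
$d\in\Adm(v)$ satisfies $d(V_s\setminus R)<\varepsilon\,d(y)$ for all $y\in I$.
\end{lem}

\begin{proof}
Necessity is immediate. For sufficiency, take $d_i$ for $\varepsilon=1/i$ and put
$m_i=\min_{y\in I}d_i(y)>0$. Pass to a subsequence along which $d_i(z)/m_i$
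converges in $[0,\infty]$ for each $z\in V_s$. Let $Y$ consist of those $z$ for
which the limit is not $0$. Then $I\subseteq Y\subseteq R$, and
$d_i(z)/d_i(y)\to0$ for all $z\notin Y$ and $y\in Y$.
\end{proof}

\begin{defi}
The \emph{limit game} is played on $V$ in rounds.
\begin{itemize}
\item At $v\in V_s$, player $\exists$ picks $\Theta\in\Adm(v)$ and $\forall$ picks
the next vertex from $\Theta$. The round has priority $\Omega(v)$.
\item At $v\in V_c$, player $\exists$ picks a limit support $Y$ and $\forall$
announces an even number $k\in\{0,\dots,r\}$. Then $\exists$ either \emph{steers}
or \emph{yields}. If she steers, she picks the next vertex from $Y$ and the round
has priority $\max(\Omega(v),k+1)$. If she yields, $\forall$ picks the next vertex
from $Y$ and the round has priority $\max(\Omega(v),k)$.
\end{itemize}
Player $\exists$ wins the infinite plays whose sequence of priorities is even, and
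loses if she cannot move.
\end{defi}

\noindent
This is a finite parity game, so each player has a positional strategy that wins
from the whole of their winning region \cite{EJ}.

\begin{defi}
A \emph{block} for $v\in V_s$ is a finitely branching partial realisation with
root label $v$ such that every infinite branch is even and, for some $\kappa>0$,
every scheduler avoids the leaves with probability at least $\kappa$.
\end{defi}

\begin{thm}\label{thm:limit}
For $v\in V_s$ the following are equivalent.
\begin{enumerate}
\item In some partial realisation with root label $v$, every scheduler produces
an infinite even branch with positive probability.
\item Player $\exists$ wins the limit game from $v$.
\item There is a block for $v$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (3) implies (1).

\medskip\noindent
\emph{(1) implies (2).} Suppose that $\forall$ wins from $v$, and let $f$ be his
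positional strategy. Given a partial realisation with root label $v$, let $\pi$
select at each inner state node a child whose label is the answer of $f$ to the
set of labels of the children. All labels reachable under $\pi$ are winning for
$\forall$, because at a chance vertex $\exists$ could play the actual support and
steer to any of its elements. We show that $\pi$ almost never produces an infinite
even branch.

Let $v_i$ be the label of the $i$-th chance node on the random path, and let
$d_i\in\Adm(v_i)$ be the image of its distribution. By the conditional
Borel--Cantelli lemma \cite[12.15]{Williams}, almost surely the following holds
for all $u\in V_c$ and $y\in V_s$: the transition from $u$ to $y$ is taken
infinitely often iff $\sum_{i:v_i=u}d_i(y)=\infty$. Fix an infinite branch with
this property. The labels and transitions that occur infinitely often on it form
a strongly connected graph $(H,E)$.

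Let $(u,y)\in E$ with $u\in V_c$. Over the indices with $v_i=u$, the sum of the
$d_i(y)$ diverges and the sum of the $d_i(V_s\setminus H)$ converges. So for each
$\varepsilon>0$ one of these indices satisfies
$d_i(V_s\setminus H)<\varepsilon\,d_i(y)$. By Lemma~\ref{lem:extract}, $u$ has a
limit support $Y_{u,y}$ with $y\in Y_{u,y}\subseteq H$.

Assume that the largest priority $e$ in $H$ is even, and is attained at $v^*$.
Then $\exists$ defeats $f$ from $v^*$ as follows. At $u\in H$, let $(u,y)$ be the
first edge of a shortest nonempty $E$-path to $v^*$. If $u\in V_s$, she plays a
set that $f$ answers by $y$. Such a set exists because $\pi$ has taken this
transition. If $u\in V_c$, she plays $Y_{u,y}$, steers to $y$ if $k<e$, and yields
if $k\ge e$.

The play stays in $H$. Rounds in which she yields have an even priority $\ge e$,
and all other rounds have priority at most $e$. If she yields only finitely often,
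then $v^*$ is visited infinitely often. In both cases she wins, although $v^*$ is
winning for $\forall$. Hence the branch is not even.

\medskip\noindent
\emph{(2) implies (3).} Fix a positional winning strategy of $\exists$ on her
winning region $V_\exists\subseteq V$. It selects sets $\Theta(u)$ at state
vertices and $Y(u)$ at chance vertices. Call a chance vertex $u\in V_\exists$
\emph{risky} if she answers the announcement $r$ by steering, say to $y(u)$.

Let $G$ be the graph on $V_\exists$ in which the successors of $u$ are the
elements of $\Theta(u)$ if $u\in V_s$, the single vertex $y(u)$ if $u$ is risky,
and the elements of $Y(u)$ otherwise. These successors do lie in $V_\exists$,
since paths in $G$ are plays of her strategy in which $\forall$ always announces
$r$. Risky rounds of such plays have the top priority $r+1$, so no cycle of $G$
contains a risky vertex. We also have:
\begin{itemize}
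\item[$(\dagger)$] Let $H\subseteq V_\exists$ induce a strongly connected subgraph
of $G$ with at least two vertices, and let $Y(u)\subseteq H$ for all chance
vertices $u\in H$. Then the largest priority in $H$ is even.
\end{itemize}
Indeed, suppose that this priority $o$ is odd. Let $\forall$ always announce
$o-1$ and, whenever the choice is his, follow a shortest nonempty path in $H$ to a
vertex of priority $o$. The play stays in $H$ and no round has priority above $o$.
Either $\exists$ steers infinitely often, or a vertex of priority $o$ is visited
infinitely often. In both cases she loses, which is impossible.

We construct the block by a procedure that expands the tree along each path. A
state node labelled $u$ gets one child for each element of $\Theta(u)$. At a chance
node labelled $u$, the procedure chooses some $d\in\Adm(u)$ and creates one child
for each element of $\supp(d)$. Children whose labels are not $G$-successors of
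$u$ become leaves, which we call \emph{leaks}. The procedure may turn further
state nodes into leaves. It \emph{fails} on a path that ends in a leaf.

\emph{Claim.} For every set $H\subseteq V_\exists$ without risky vertices and
every $\varepsilon>0$, there is a procedure $\Pi(H,\varepsilon)$ that runs until
it fails or reaches a label outside $H$ along an edge of $G$. From every starting
vertex, all its infinite runs are even, and it fails with probability at most
$\varepsilon$ under every scheduler.

A procedure started outside $H$ returns at once, which settles $H=\emptyset$. We
continue by induction on $|H|$.

\emph{Case 1: some chance vertex $u\in H$ has a successor $y\notin H$.} Choose
$d\in\Adm(u)$ with $d(V_s\setminus Y(u))<\frac{\varepsilon}{3}d(y)$. Then choose
$K\ge1$ with $(1-d(y))^K\le\varepsilon/3$. The procedure uses $d$ at every visit
to $u$, and runs $\Pi(H\setminus\{u\},\varepsilon/(3K))$ before each visit. At
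the $K$-th visit it turns the children with labels in $H$ into leaves.

There are at most $K$ recursive calls, so they fail with total probability at
most $\varepsilon/3$. The cut-off at the $K$-th visit occurs with probability at
most $\varepsilon/3$. Each visit to $u$ ends the procedure with probability at
least $d(y)$, so the expected number of visits is at most $1/d(y)$. Hence a leak
at $u$ has probability at most $\varepsilon/3$. An infinite run eventually stays
within one recursive call.

\emph{Case 2: $H$ splits into nonempty sets $H_1,H_2$ with no edge from $H_2$ to
$H_1$.} Run $\Pi(H_1,\varepsilon/2)$ and then $\Pi(H_2,\varepsilon/2)$.

\emph{Case 3: neither of the above.} Then $H$ is strongly connected and contains
$Y(u)$ for all its chance vertices $u$. Let $u\in H$ have the largest priority.
Before the $i$-th visit to $u$, for $i\ge1$, run
$\Pi(H\setminus\{u\},\varepsilon2^{-i-1})$. If $u$ is a chance vertex, use at
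that visit a distribution that leaks with probability at most
$\varepsilon2^{-i-1}$. The probability of failure is at most $\varepsilon$. An
infinite run either stays eventually within one recursive call, or visits $u$
infinitely often. In the latter case $|H|\ge2$, as $G$ is bipartite, and the run
is even by $(\dagger)$. This proves the claim.

Finally, let $H$ consist of all vertices of $V_\exists$ that are not risky. There
is $\rho\in(0,1]$ such that each risky $u$ has an admissible distribution that
gives $y(u)$ probability at least $\rho$. Starting from $v$, use these
distributions at risky vertices and run $\Pi(H,1/2)$ in between. A path visits
each risky vertex at most once. So every infinite branch ends within one call and
is even, and every scheduler avoids the leaves with probability at least
$(\rho/2)^{|V|+1}$.
\end{proof}

\section{The Satisfiability Game}

A block takes care of one positive thread, whereas a pre-model has to serve all
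positive threads at all nodes. We achieve this by diverting a small amount of
probability into new blocks at every step. Almost every path then enters only
finitely many blocks. The remaining paths are irrelevant for (P2) and (P3), but
they do matter for (P1). They are controlled by a second game, modelled on the
jumping game of \cite{BGK}.

For a state type $u$, let $J(u)$ consist of the positive heads active in $u$ and
an extra symbol $\star$. Let $L_\star$ be the set of all sequences of types.

\begin{lem}\label{lem:automata}
There are deterministic parity automata $\bbB$ for $\Ltr$ and $\bbB_j$ for
$\Ltr\cap\Las\cap L_j$, where $j$ is a positive head or $\star$. They have
$2^{n^{O(1)}}$ states and $n^{O(1)}$ priorities, and can be computed in
exponential time.
\end{lem}

\begin{proof}
There are polynomially many items and exponentially many types. The complements
of the languages are accepted by nondeterministic B\"uchi automata with
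polynomially many states. To find a bad trace, such an automaton guesses an odd
priority $m$ and a tail of the trace without larger priorities. It stores only
the item at which the trace enters the next type, and visits an accepting state
whenever the trace has met priority $m$. Rejecting threads are found in the same
way, and the thread of $j$ can be followed to see whether it is dropped. A B\"uchi
automaton with $s$ states can be determinised into a parity automaton with
$2^{O(s\log s)}$ states and $O(s)$ priorities \cite{Piterman}. Adding $1$ to all
priorities complements it.
\end{proof}

Consider a partial realisation of the type arena with root type $u$, and a state
$b$ of $\bbB$ that we regard as reached after reading $u$. The \emph{profile} of
a state node $y$ other than the root is the triple $(u',b',m)$. Here $u'$ is the
type of $y$, $b'$ is the state reached from $b$ by reading the labels after the
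root up to and including $y$, and $m$ is the largest priority of the states
entered on the way.

\begin{defi}
A set $W$ of such triples \emph{supports} $(u,b,j)$ if there is a partial
realisation with root type $u$ and all profiles in $W$, in which every scheduler
produces a branch in $\Ltr\cap\Las\cap L_j$ with positive probability.
\end{defi}

\noindent
This is condition (1) of Theorem~\ref{thm:limit} for a product arena $V(j,W)$. A
vertex of $V(j,W)$ consists of a type, a state of $\bbB$, the largest priority of
$\bbB$ seen so far, and a state of $\bbB_j$. The last three components are updated
deterministically by the next type, and priorities are those of $\bbB_j$.
Admissible sets and distributions are inherited from the type arena, except that
a distribution is only admitted if the first three components of every vertex in
its support form a triple in $W$. The root label consists of $u$, $b$, $0$ and the
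state of $\bbB_j$ after reading $u$. Thus support is decided by a limit game, and
is always witnessed by a block.

\begin{defi}
The positions of the \emph{satisfiability game} are the pairs $(u,b)$ of a state
type and a state of $\bbB$. In one round, $\forall$ picks $j\in J(u)$, then
$\exists$ picks a set $W$ that supports $(u,b,j)$, and $\forall$ picks
$(u',b',m)\in W$. The round has priority $m$ and leads to $(u',b')$. Player
$\exists$ loses if she cannot move, and wins the infinite plays with an even
sequence of priorities. A position $(u,b)$ is \emph{initial} if $u$ contains the
entry item of $A_0$ and $b$ is the state of $\bbB$ after reading $u$.
\end{defi}

\begin{thm}\label{thm:game}
For every monotone $\Lambda$-structure, the following are equivalent.
\begin{enumerate}
\item $A_0$ is satisfiable.
\item Player $\exists$ wins the satisfiability game from some initial position.
\item There is a finitely branching pre-model.
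\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:sound}, (3) implies (1).

\medskip\noindent
\emph{(1) implies (2).} Take a pre-model from Proposition~\ref{prop:complete}.
Player $\exists$ keeps track of a node $x$, initially the root, whose type and
$\bbB$-state form the current position. She answers any $j$ by the set of all
profiles in the subtree at $x$. This set supports $(u,b,j)$ by (P1)--(P3). The
triple that $\forall$ picks is the profile of a proper descendant of $x$, which
becomes the new current node. An infinite play thus follows a branch, and its
priorities are the maxima of consecutive segments of the run of $\bbB$ on that
branch. By (P1) she wins.

\medskip\noindent
\emph{(2) implies (3).} Fix a positional winning strategy. For each winning
position $(u,b)$ and each $j\in J(u)$ it selects a set $W(u,b,j)$, all of whose
triples lead to winning positions. Theorem~\ref{thm:limit} provides a block
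$K(u,b,j)$ whose profiles lie in this set and whose infinite branches lie in
$\Ltr\cap\Las\cap L_j$. There are finitely many blocks, so one constant
$\kappa>0$ serves for all of them.

We start with a copy of $K(u_0,b_0,\star)$, where $(u_0,b_0)$ is initial and
winning. Let $y$ be a state node of this copy, $i\ge1$ chance steps below its
root, with profile $(u',b',m)$. To the parent of $y$ we attach a new copy of
$K(u',b',j')$ for \emph{every} $j'\in J(u')$. If $y$ is a leaf, we delete it and
share its probability equally among the new roots. Otherwise we share a fraction
$2^{-i-1}$ of its probability among them. We do this for all $y$, and repeat the
construction in all new copies.

The distribution on types at each chance node is unchanged, and no leaves remain.
So the result is a finitely branching realisation. Since
$\prod_{i\ge1}(1-2^{-i-1})\ge1/2$, every finite leaf-free path from the root of a
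copy retains at least half of its probability. Therefore:
\begin{itemize}
\item[$(\ddagger)$] From the root of a copy, every scheduler stays in that copy
forever with probability at least $\kappa/2$.
\end{itemize}

A branch that eventually stays in one copy shares a tail with an infinite branch
of a block, so it lies in $\Ltr\cap\Las$. On any other branch, the roots of the
successive copies form a play of the winning strategy. The priorities of this play
are the maxima of consecutive segments of the run of $\bbB$, so the branch lies in
$\Ltr$. This proves (P1). By $(\ddagger)$, from any node and under any scheduler,
almost every path enters only finitely many copies. This proves (P2).

For (P3), let the positive head $j$ be active at $x$, and let $z$ be the child of
$x$ that the scheduler selects. If the thread of $j$ does not continue to $z$, it
is released. Otherwise its threshold $\theta_{>0}$ is active at $z$. By
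admissibility, $z$ has a child whose type $u'$ contains the next entry item of the
thread, so the next head $j'$ belongs to $J(u')$. By construction, $z$ then also
has a child that is the root of a copy of some $K(u',b',j')$. With positive
probability the path enters this copy and, by $(\ddagger)$, stays there. From
that root onwards it lies in $L_{j'}$, so the thread of $j$ is successful.
\end{proof}

\noindent
In particular, every satisfiable formula has a countable model in which each
state uses only finitely many distributions, each of finite support.

\section{Complexity}

Both games have exponentially many positions at the start of a round, but
$\exists$ may have doubly exponentially many moves. As in \cite{HS}, we avoid
listing the moves by using the fixpoint description of winning regions. Suppose
that a parity game is played in rounds on a set $S$, with priorities at most $s$.
Let $F(Z_0,\dots,Z_s)$ be the set of positions from which $\exists$ can force the
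round to end in $Z_m$, where $m$ is the priority of that round. Her winning region
is
\begin{equation}\label{eq:nested}
 \eta_sZ_s\cdots\mu Z_1.\,\nu Z_0.\,F(Z_0,\dots,Z_s),
\end{equation}
where $\eta_m$ is $\mu$ for odd and $\nu$ for even $m$ \cite{EJ}. Iteration
computes it with $(|S|+2)^{O(s+1)}$ evaluations of $F$. By
Lemma~\ref{lem:automata}, this number is $2^{n^{O(1)}}$ for both of our games.

\begin{lem}\label{lem:solve}
If the structure is one-step exponential, then the limit game on $V(j,W)$ can be
solved in time $2^{n^{O(1)}}$.
\end{lem}

\begin{proof}
It suffices to decide $v\in F(Z_0,\dots,Z_{r+1})$ within this bound.

Let $v$ be a state vertex. Let $\Theta$ consist of all chance types that are made
of arguments of its active modal items and lead into $Z_{\Omega(v)}$. Witnesses
survive the enlargement of $\Theta$. So it is enough to check that this largest
candidate is nonempty and has a witness.

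Let $v$ be a chance vertex. We need a limit support $Y$ that, for each even
$k\le r$, either meets $Z_{\max(\Omega(v),k+1)}$ or is contained in
$Z_{\max(\Omega(v),k)}$. We try all ways of choosing one alternative for each $k$,
an element of the relevant set for each alternative of the first kind, and one
further vertex to ensure nonemptiness. There are exponentially many choices. Each
asks for a limit support between a nonempty set $I$ of polynomial size and a set
$R$, so Lemma~\ref{lem:extract} applies.

The condition of that lemma restricts $\supp(d)$ to an explicitly given set of
vertices. Apart from this, it depends only on the values $d(\hat e)$ for entry
items $e$, on $d(V_s\setminus R)$, and on $d(y)$ for $y\in I$. These are $s$ linear
functions of $d$, with $s$ polynomial in $n$. By Carath\'eodory's theorem, the same
values are attained by a distribution on at most $s+1$ elements of $\supp(d)$.
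There are finitely many sets of this size, and the condition becomes stronger as
$\varepsilon$ decreases. So if it can be met for all $\varepsilon$, then one such
set serves for all $\varepsilon$.

For each of the exponentially many candidate sets we obtain a sentence
$\forall\varepsilon>0\ \exists d_0,\dots,d_s\,(\dots)$ over the real numbers, of
polynomial length. Sentences with a fixed number of quantifier alternations are
decidable in exponential time \cite{Renegar}.
\end{proof}

\begin{thm}\label{thm:main}
For every monotone, one-step exponential $\Lambda$-structure, satisfiability in
the stochastic coalgebraic $\mu$-calculus, with path properties given by
deterministic parity automata, is in \Exp.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:game} it suffices to evaluate \eqref{eq:nested} for the
satisfiability game. Support is preserved when $W$ is enlarged. So $(u,b)$ lies in
$F(Z_0,\dots,Z_s)$ iff the set $\{(u',b',m)\mid(u',b')\in Z_m\}$ supports
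$(u,b,j)$ for all $j\in J(u)$. This is decidable in exponential time by
Theorem~\ref{thm:limit} and Lemma~\ref{lem:solve}.
\end{proof}

\section{Concurrent Stochastic Games}

We now apply Theorem~\ref{thm:main} to logics with full negation and randomised
strategies. Fix a finite set $N$ of agents. A \emph{concurrent stochastic game}
has a countable set of states with a valuation. At each state it has a finite
nonempty set of actions for each agent, and a distribution on states for each
action profile. A \emph{strategy} of a coalition $C\subseteq N$ maps each finite
sequence of states and action profiles to a distribution on the joint actions of
$C$. Thus the members of a coalition randomise jointly, as in \cite{KNPS}. Games
with one agent are Markov decision processes.

The formula $\coal{C}^{\ge t}\psi$ holds at a state if $C$ has a strategy under
which $\psi$ has probability at least $t$ against every strategy of
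$N\setminus C$. Other bounds are read in the same way. The \emph{long-run
qualitative fragment} of PATL$^*$ is
\[ A::=p\mid\neg A\mid A\land A\mid\coal{C}^{\ge t}\nxt A\mid\coal{C}^{>t}\nxt A
   \mid\coal{C}^{=1}\psi\mid\coal{C}^{>0}\psi, \]
where $t\in[0,1]$ is rational and $\psi$ is an LTL formula over state formulas.
Upper bounds on probabilities are expressed by negating the path formula. In the
corresponding fragment of PATL, $\psi$ is a single next, until or release operator
applied to state formulas. To the latter fragment we may add fixpoints, with
variables under an even number of negations.

Our first task is to eliminate negation. By the minimax theorem for matrix games,
$\neg\coal{C}^{\ge t}\nxt A$ is equivalent to
$\coal{N\setminus C}^{>1-t}\nxt\neg A$. For the other operators we use the theorem
of Martin \cite{Martin} and Maitra and Sudderth \cite{MS}: two-player zero-sum
stochastic games with countably many states, finite action sets and a Borel
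winning condition have a value. The following lemma adapts an argument given for
turn-based games in \cite{KMSW}.

\begin{lem}\label{lem:determinacy}
For $\omega$-regular $\psi$, exactly one of $\coal{C}^{=1}\psi$ and
$\coal{N\setminus C}^{>0}\neg\psi$ holds at each state.
\end{lem}

\begin{proof}
They cannot both hold. After taking a product with an automaton, we may assume
that $\psi$ is a parity condition. For a set $S$ of states, call a joint action of
$C$ \emph{$S$-safe} if the next state surely lies in $S$, whatever the opponents
do. Let $\psi_S$ say that $\psi$ holds and $C$ plays only $S$-safe actions. Let
$S_0$ contain all states, let $S_{\alpha+1}$ consist of the states of $S_\alpha$
at which $\psi_{S_\alpha}$ has value $1$ for $C$, and take intersections at limit
ordinals. The sequence stabilises at a set $S$.

We show by induction on $\alpha$ that the opponents win with positive probability
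from each $x\in S_\alpha\setminus S_{\alpha+1}$. They have a strategy under which
$\psi_{S_\alpha}$ fails with positive probability against every strategy of $C$.
In round $i\ge1$, mix it with the uniform distribution, giving the latter weight
$2^{-i-1}$. Every event retains at least half of its probability, so the mixed
strategy has the same property.

The opponents use the mixed strategy until the play leaves $S_\alpha$, and then
switch to the strategy given by induction. Fix a strategy of $C$. If the play
leaves $S_\alpha$ with positive probability, we are done. Otherwise $C$ almost
surely plays only $S_\alpha$-safe actions, since the opponents try all their
actions. So it is $\psi$ that fails with positive probability.

Each $x\in S$ has a strategy $\sigma_x$ that guarantees $\psi_S$ with probability
at least $2/3$. In particular, each state of $S$ has an $S$-safe action. Moving
the weight of unsafe actions to a safe one does not lower the probability of
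$\psi_S$, so we may assume that $\sigma_x$ never leaves $S$.

Let $C$ follow $\sigma_x$ until the probability of $\psi$ that its continuation
guarantees falls below $1/3$. Then $C$ restarts with $\sigma_y$, where $y$ is the
current state, and so on. If the opponents could trigger the first restart with
probability $\rho$, they could hold $\sigma_x$ to at most $1-\rho+\rho/3$. Hence
$\rho\le1/2$, and almost surely there are only finitely many restarts. On the plays
of $\sigma_y$ that trigger no restart, the conditional probability of $\psi$ stays
at least $1/3$. By L\'evy's zero--one law \cite[14.2]{Williams}, almost all of them
satisfy $\psi$. So $C$ wins almost surely from $x$.
\end{proof}

Every formula therefore has a negation normal form of linear size. We read it as
a formula over the functor $\Eff$ of Example~\ref{exa:logics}(3). The next-step
operators become $[C]$ applied to a threshold $z\ge t$ or $z>t$. The formula
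$\coal{C}^{\bowtie}\psi$ becomes $\Win^{\bowtie}_{[C]}\bbA$, where $\bbA$ is a path
automaton for $\psi$.

\begin{lem}\label{lem:transfer}
A formula in negation normal form built from these operators and fixpoints, with
arbitrary path automata, is satisfiable in a concurrent stochastic game iff it is
satisfiable in a stochastic $\Eff$-model.
\end{lem}

\begin{proof}
In both directions we compare two interpretations on the same set of states. By
monotonicity, it suffices to show that each operator in the first is contained in
the corresponding operator in the second.

Given a game, unravel it into a tree, so that a state determines all earlier
actions. This does not affect truth. Let $U\in\gamma(x)(C)$ iff $C$ has a mixed
joint action at $x$ such that, for every mixed joint action of $N\setminus C$, the
resulting distribution lies in $U$. Taking products of mixed actions shows that
$\gamma(x)$ is superadditive. Next-step operators keep their meaning. A strategy of
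$C$ yields a $[C]$-strategy, which offers the distributions that are possible under
the current mixed action. Every counter-strategy is realised by a strategy of
$N\setminus C$ with the same law on plays. This gives the required inclusions.

Conversely, Theorem~\ref{thm:game} gives a finitely branching pre-model. In the
proof of Proposition~\ref{prop:sound}, use the voting games of
Example~\ref{exa:logics}(3) as witnesses. The resulting model comes from a
concurrent stochastic game, in the sense that $U\in\gamma(x)(C)$ iff some pure
joint action of $C$ forces the outcome into $U$ against all pure responses. A lower
bound on a next-step probability extends from pure to mixed responses. A
$[C]$-strategy yields a pure strategy of $C$ that does at least as well against all
pure strategies of the opponents. There are only countably many finite plays, so a
randomised strategy of the opponents is a mixture of pure ones: draw all choices in
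advance. Averaging preserves both probability one and positive probability.
\end{proof}

\begin{thm}\label{thm:patl}
Over countable concurrent stochastic games with finite action sets and jointly
randomising coalitions, for any fixed finite set of agents, satisfiability is
\begin{enumerate}
\item \Exp-complete for the long-run qualitative fragment of PATL, with or without
fixpoints;
\item \textup{2}\Exp-complete for the long-run qualitative fragment of PATL$^*$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\AG\,A$ for $\coal{\emptyset}^{=1}\alw A$. It says that $A$ holds at all
reachable states.

(1) Next, until and release have path automata of constant size. So the upper bound
follows from Lemmas~\ref{lem:determinacy} and~\ref{lem:transfer} and
Theorem~\ref{thm:main}. The operators $\coal{\emptyset}^{\ge1}\nxt$ and $\AG$ give
modal logic with the master modality over serial frames, which is \Exp-hard by the
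reduction of \cite{FL}.

(2) A direct translation of LTL into path automata would cost one exponential too
many. Following the idea of explicit models \cite{Schewe}, we store the runs of the
automata in the model. Take a formula of size $n$ in negation normal form. By naming
its strategic subformulas, we obtain an equisatisfiable formula
\[ A'=A_{\mathrm{init}}\land\AG\bigwedge\nolimits_l(\bar p_l\lor S_l), \]
where $A_{\mathrm{init}}$ is propositional and each $S_l$ is one strategic operator
applied to a path formula over literals.

For each $S_l=\coal{C}^{\bowtie}\psi_l$ that is not a next-step formula, take fresh
propositions $s_l$ and $c_l$, for ``start'' and ``continue'', and put
\[ \chi_l=\nxt s_l\land\nxt\nxt\alw c_l,\qquad
   \xi_l=\alw(p_l\land\chi_l\to\psi_l). \]
Translate $\xi_l$ into a B\"uchi automaton and determinise it into a parity
automaton $\bbD_l$ \cite{Piterman}. Its states are bit strings of length
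$2^{O(n)}$, its priorities have $O(n)$ bits, and its transitions and priorities are
computed by circuits of size $2^{O(n)}$.

We use fresh propositions for the state bits and the gates. A formula $R_l$ of size
$2^{O(n)}$ says that the initial state of $\bbD_l$ is stored now, that the gates
are evaluated correctly at all reachable states, and that the computed next state
is always stored at all successors. Let $\mathrm{par}_l$ say that the stored
priorities form an even sequence.

The property $\chi_l\land\mathrm{par}_l$ has a path automaton of size $2^{O(n)}$.
Its arguments are $s_l$, $c_l$, the priority bits and their negations. To make its
language closed under enlarging letters, it uses the best priority whose code is
contained in the current letter, in the order
$\dots\prec3\prec1\prec0\prec2\prec\dots$, and rejects if there is none.

Let $A''$ arise from $A'$ by adding the conjuncts $R_l$ and replacing each such
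$S_l$ by $S'_l=\coal{C}^{\bowtie}(\chi_l\land\mathrm{par}_l)$. It has size
$2^{O(n)}$. The upper bound follows from Lemma~\ref{lem:transfer} and
Theorem~\ref{thm:main} once we show that $A'$ and $A''$ are equisatisfiable.

First, $A''$ implies $A'$. Let $x$ be a reachable state that satisfies $p_l$, and
take a play from $x$ that satisfies $\chi_l\land\mathrm{par}_l$. Prefixed by a path
from the initial state to $x$, it is accepted by $\bbD_l$. So the play satisfies
$\psi_l$.

Conversely, take a model of $A'$ and extend it for each $l$ as follows.
\begin{itemize}
\item[(a)] If $\bowtie$ is ${=}1$ and $C=\emptyset$, make $s_l$ and $c_l$ true
everywhere.
\item[(b)] If $\bowtie$ is ${=}1$ and $C\neq\emptyset$, let one agent of $C$ attach
a bit to each action. The bit decides which one of $s_l$ and $c_l$ holds at the
next state.
\item[(c)] If $\bowtie$ is ${>}0$, let an independent coin make this decision,
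choosing $s_l$ with probability $2^{-i}$ in round $i\ge1$.
\end{itemize}
Unravel the result into a tree and store the runs of the automata $\bbD_l$. The old
witnessing strategies remain valid if they ignore the new information and attach
predetermined bits, since opponents who use that information are merely randomising
in the old game.

Let $x$ satisfy $p_l$. We check $S'_l$ at $x$. In case (a), $\psi_l$ holds almost
surely from every $p_l$-node, under all strategies. This covers the countably many
nodes at or below $x$. It also covers the ancestors of $x$, because $x$ can be
reached from them with positive probability. So $\xi_l$ holds on almost every branch
through $x$.

In cases (b) and (c), $s_l$ and $c_l$ exclude each other, so $\chi_l$ holds at no
more than one position of a branch. If it holds at $x$, then $\mathrm{par}_l$ is
equivalent to $\psi_l$ at $x$. In case (b), the coalition follows its old strategy
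and enforces $\chi_l$ with its bit. In case (c), $\chi_l$ prescribes one sequence of
coin tosses, which has positive probability. Conditioned on this sequence, the old
strategy still achieves $\psi_l$ with positive probability. Hence $A''$ holds at the
root.

For the lower bound, it is 2\Exp-hard to decide whether some scheduler of a finite
Markov decision process gives an LTL formula $\psi$ positive probability \cite{CY}.
Let the process have initial state $s_0$ and transition probabilities $P(s,a,s')$.
Use its states as propositions, require that exactly one of them holds at each
reachable state, and add
\[ s_0\ \land\ \coal{\emptyset}^{>0}\psi\ \land\
   \AG\bigwedge_s\Big(s\to\bigvee_a\bigwedge_{s'}
   \coal{\emptyset}^{\ge P(s,a,s')}\nxt s'\Big). \]
The Markov chain of a successful deterministic scheduler is a model. Conversely, a
model together with any strategy of $N$ induces a randomised scheduler with the same
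law on sequences of states. As before, it is a mixture of deterministic schedulers,
one of which is successful.
\end{proof}

\section{Conclusions}

For monotone operators, exponential-time one-step satisfiability suffices to decide
fixpoint logics with almost-sure and positive winning quantifiers in exponential
time, although their models may have to be infinite. The proof separates three
concerns:
\begin{itemize}
\item the functor enters only through one-step witnesses;
\item numerical constraints enter only through limit supports;
\item positive-probability requirements are served by separate blocks, glued
together under the control of a parity game.
\end{itemize}
For the long-run qualitative fragments of PATL and PATL$^*$, over countable games
with finite action sets and joint randomisation, this gives the same complexity as
for ATL and ATL$^*$.

Some questions remain open. We have not treated limit-sure winning, where the
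probability of success only has to approach $1$. Our elimination of negation relies
on joint randomisation, and does not cover coalitions whose members randomise
independently. The gluing construction splits random transitions, so it does not
apply to models with a prescribed bound on probabilistic branching. Finally, a
winning strategy of $\forall$ in the satisfiability game is a finite refutation, and
it would be useful to turn such refutations into a complete proof calculus.

\end{document}
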